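# Keep the Ratio of Batch Size to Learning Rate Neither Too Large nor Too Small: Worst-Case Bounds for Stationary SGD on Isotropic Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Tao model stochastic gradient descent (SGD) on a quadratic loss as a Gaussian process and obtain a generalization bound that grows with the ratio $k$ of batch size to learning rate. This paper studies the exact stationary distribution of SGD, with no Gaussian approximation and no added noise. We consider its largest expected generalization error over all data distributions and all evaluation losses with values in $[0,1]$. For an isotropic quadratic training loss with $d$ parameters and $N$ examples, we prove that this error is

$$\min\Big\{1,\ \frac dk+\sqrt{\frac dN\log\Big(1+\frac kN\Big)}\Big\}$$

up to a factor $O(\log N)$ on either side. The lower bound holds for every learning rate in $(0,1/2]$. The upper bound holds outside an arbitrarily small fraction of these rates, with a constant depending on the fraction. Exceptions are unavoidable: at learning rate $1/2$ the worst-case error is 1 for every batch size. For the other rates covered by the upper bound and $d\le N$, the dependence on $k$ is U-shaped, with minimum $(d/N)^{2/3}$ at $k=d^{1/3}N^{2/3}$, up to logarithms. The harm done by small ratios extends to every positive definite Hessian $A$, with $\operatorname{tr}A$ in place of $d$.

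## 1 Introduction

The batch size $b$ and the learning rate $\eta$ influence how well a model trained by SGD generalizes. He, Liu and Tao [10] explain this through the ratio $k=b/\eta$. They approximate SGD near a quadratic minimum by an Ornstein–Uhlenbeck process and apply a PAC-Bayes inequality to its Gaussian stationary distribution. When the Hessian and the gradient covariance are the identity, their bound has order $\sqrt{(d\log k+\log N)/N}$. They conclude that the ratio should not be large.

This leaves open what the best bound in terms of the ratio is for the algorithm itself. On a finite sample, mini-batch noise is made of the training examples. It can hide them, as Gaussian noise would, but it can also record them.

We answer the question up to logarithmic factors for isotropic quadratics and typical learning rates:

> Over all data distributions and bounded evaluation losses, the worst-case generalization error of stationary SGD is $d/k+\sqrt{dk}/N$ for $d\le k\le N$, and $\min\{1,\sqrt{d\log k/N}\}$ for $k\ge N$.

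In this setting, the resulting tuning rule has two sides:

> To minimize the worst-case generalization error when $d\le N$, take the ratio near $d^{1/3}N^{2/3}$.

Ignoring logarithms, this locates the bound of [10] as follows. For $k\ge N$, it is valid for actual SGD and cannot be improved. For $\sqrt{dN}\ll k\ll N$, it can be improved polynomially, down to $(d/N)^{2/3}$. For $k\ll\sqrt{dN}$ and $d\ll N$, it does not hold for actual SGD. We give an example in which it tends to 0 while the true error stays near 1.

Section 2 fixes the model. Section 3 presents the lower bounds and Section 4 the matching upper bounds. Section 5 discusses earlier work, and Section 6 concludes. Appendix A collects two tools, and Appendix B contains the remaining proofs.

## 2 Preliminaries

**Stochastic gradient descent.** Examples $z\in\mathbb R^d$ are drawn from a distribution $\mathcal D$, and the training loss is

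$$l(\theta,z)=\tfrac12\theta^\top A\theta-z^\top\theta .$$

As in [10], the risk is quadratic and the gradient covariance does not depend on $\theta$. Unlike [10], we do not assume that gradients are Gaussian. Throughout, $A$ is positive definite, $\eta\|A\|\le1/2$, and the sample $Z=(z_1,\dots,z_N)$ is i.i.d. with $N\ge3$.

Each step draws $b$ indices independently and uniformly from $[N]$ and subtracts $\eta$ times their average gradient. Unrolling the recursion shows that the stationary distribution $Q_Z$ is the law of $\theta$ given by

$$k\theta=\sum_{t\ge0}(I-\eta A)^t\sum_{r=1}^b z_{I(t,r)},\qquad k=b/\eta. \tag{1}$$

The indices $I(t,r)$ are i.i.d. uniform, and $t$ counts steps into the past.

**Worst-case generalization error.** The PAC-Bayes inequality used in [10] applies to any loss with values in $[0,1]$, such as classification error. We therefore evaluate the output with an arbitrary Borel loss $f(\theta,z)\in[0,1]$. Put $\mathcal R(\theta)=\mathbb E_z f(\theta,z)$ and $\hat{\mathcal R}(\theta)=\frac1N\sum_i f(\theta,z_i)$, and define

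$$\Gamma=\sup_{\mathcal D,f}\ \mathbb E_Z\,\mathbb E_{\theta\sim Q_Z}\big[\mathcal R(\theta)-\hat{\mathcal R}(\theta)\big].$$

Thus $\Gamma$ is the best possible bound in expectation that depends only on $A,N,b,\eta$. With $g=1-f$ and a fresh example $z'$, the expectation equals

$$\mathbb E\,g(\theta,z_1)-\mathbb E\,g(\theta,z'). \tag{2}$$

So $\Gamma$ is also the largest advantage of a membership inference test $g$ (cf. [24]).

**Notation.** The letters $c,C$ denote positive absolute constants, and $C_\tau$ depends only on $\tau$. For a signed measure, $\|\cdot\|$ is the total variation norm, so probability measures have norm 1. We write $\operatorname{avg}_{i,j}$ for the average over all $N^2$ ordered pairs, and $v_{ij}=z_i-z_j$.

## 3 Lower Bounds

### 3.1 A Lower Bound for Small Ratios

The first result holds for every Hessian.

**Theorem 1.** *Let $\varepsilon\in(0,1/4)$ and $M=\lceil N/\varepsilon\rceil$. Suppose that*

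$$\frac1N\le p\le\min\Big\{1,\ \frac{\varepsilon\operatorname{tr}A}{8k\log(eMN)}\Big\}. \tag{3}$$

*Then some finitely supported $\mathcal D$ and some $\{0,1\}$-valued loss have expected generalization error at least $(1-4\varepsilon)p$. For all values of the parameters,*

$$\Gamma\ge c\min\Big\{1,\frac{\operatorname{tr}A}{k\log N}\Big\}. \tag{4}$$

The proof compares two rates. Each step contracts volume by a factor of at most $e^{-\eta\operatorname{tr}A}$. If only a fraction $p$ of the examples are nonzero, each step adds about $pb\log N$ nats of entropy. When the contraction dominates, one iterate identifies most of the nonzero examples. See Appendix B.1.

The example needs only finite precision. For $A=I$ its data lie in $[-1,1]^d$, and it survives rounding each coordinate of $\theta$ to $O\big(\frac Nk\log\frac1\varepsilon+\log\frac{kN}\varepsilon\big)$ bits.

**Corollary 1.** *If $A=I$ and $d\le N$, the distribution given by Theorem 1 under (3) can be taken to have mean 0 and covariance $I$. In particular, fix $b,\eta,\varepsilon$ and let $N\to\infty$. There are such problems with $d=O(\log N)$ and expected generalization error at least $1-4\varepsilon$.*

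For these problems, the square-root term in [10, Theorem 2] with $\delta=1/N$ is $O(\sqrt{\log N/N})$. That theorem concerns the Gaussian model, and Corollary 1 shows that it does not extend to the algorithm once the Gaussian assumption is dropped.

### 3.2 Lower Bounds for Large Ratios

The remaining results concern the isotropic case.

**Assumption 1.** *The Hessian is $A=I$.*

Any Hessian $aI$ reduces to this case by replacing $\eta$ with $a\eta$ and $z$ with $z/a$. Under Assumption 1 we have $k\ge2$, and we write $\lambda=1-\eta$.

**Theorem 2.** *Under Assumption 1,*

$$\Gamma\ge c\,\frac{\sqrt{dk}}N\quad\text{if }d\le k\le N,\qquad\quad \Gamma\ge c\min\Big\{1,\sqrt{\frac{d\log k}{N\log N}}\Big\}\quad\text{if }k\ge N.$$

The first bound uses the standard inner-product tracing test [5]. The second shows that the growth in $\log k$ found in [10] really occurs. The proof is in Appendix B.2.

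## 4 Upper Bounds

### 4.1 A Generalization Bound without the Gaussian Model

The distribution (1) is self-similar, and its smoothness depends on the arithmetic of $\eta$. Let $q$ be the least number among $1,2,4,8,\dots$ with $\lambda^q\le1/2$, and put $\gamma=\lambda^q$. Then $\gamma\in(1/4,1/2]$ and $1/2\le q\eta\le\log 4$.

**Assumption 2.** *The learning rate is $\tau$-regular for some $\tau\in(0,1]$, meaning that*

$$\sum_{n\ge0}\sin^2(\gamma^nx)\ge\tau\log(1+x^2)\quad\text{for all }x\in\mathbb R. \tag{5}$$

This condition involves only $\eta$. By the classical argument of Erdős and Kahane, recalled in Appendix A.1, most learning rates satisfy it.

**Proposition 1.** *In every interval $(\eta_0/2,\eta_0]\subset(0,1/2]$, the fraction of learning rates that are not $\tau$-regular is at most $Ce^{-c/\tau}$.*

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\Gamma\le C_\tau\Big(\frac{d\log k}k+\frac{\sqrt{dk}}N\Big)\quad\text{if }k\le N,\qquad\quad\Gamma\le C_\tau\sqrt{\frac{d\log k}N}\quad\text{if }k\ge N.$$

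No moment or non-degeneracy condition is placed on the data, and no continuity condition on the loss.

For the first bound, we replace one example by another and split the change in $Q_Z$ into frequency bands along the line joining them. An entropy inequality controls the low frequencies. Applied to about $\log k$ independent parts of the noise, it also controls the middle frequencies. The regularity of $\eta$ controls the high frequencies, once a fraction $O(d/k)$ of the pairs of examples is discarded. The details are in Appendix B.3.

Assumption 2 cannot be omitted.

**Theorem 4.** *Under Assumption 1, if $\eta=1/2$, then $\Gamma=1$ for every $d\ge1$, $b\ge1$ and $N\ge3$.*

The proof is in Appendix B.4. It uses a test that reads the infinite binary expansion of $b\theta$.

### 4.2 The Optimal Ratio

**Corollary 2.** *Let Assumption 1 hold, and put*

$$\Phi=\min\Big\{1,\ \frac dk+\sqrt{\frac dN\log\Big(1+\frac kN\Big)}\Big\}.$$

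*Then $\Gamma\ge c\,\Phi/\log N$. If $\eta$ is $\tau$-regular, then also $\Gamma\le C_\tau\Phi\log N$.*

*In particular, let $d\le N$ and $k_*=d^{1/3}N^{2/3}$. Every choice of $b$ and $\eta$ has $\Gamma\ge c(d/N)^{2/3}/\log N$. Every $\tau$-regular $\eta\ge1/k_*$, with $b=\lceil\eta k_*\rceil$, has $\Gamma\le C_\tau(d/N)^{2/3}\log N$.*

The proof is in Appendix B.5. In the range $k_*(\log N)^{2/3}\le k\le N$, Theorems 2 and 3 agree without any logarithmic factor: $\Gamma$ has order exactly $\sqrt{dk}/N$, with constants depending on $\tau$.

## 5 Related Work

The Gaussian stationary model in [10] follows Mandt et al. [17]. Wang and Mao [23] refine the analysis with state-dependent covariances and data-dependent priors, and obtain fast rates for the Gaussian steady state. Neu et al. [18] and Dupuis et al. [4] analyze SGD through Gaussian perturbations. Returning to the unperturbed iterate then costs a term that measures the sensitivity of the loss. The stability bounds of [9] require Lipschitz losses. Theorem 3 covers the unperturbed algorithm and every bounded loss, though for a much narrower class of training objectives.

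The closest work is by Camuto et al. [3], who treat the exact stationary distribution as a fractal measure. For Lipschitz losses, and under an assumption limiting the dependence between this measure and the sample, they prove a bound that improves as its dimension decreases. Theorem 1 shows that without such assumptions a low-dimensional stationary distribution can be the cause of overfitting. Smith and Le [21] observe an optimal batch size for test accuracy and argue from a diffusion model that it is proportional to $\eta N$. Their criterion differs from ours. We know of no earlier work containing the term $d/k$ or determining $\Gamma$.

In privacy, Hyland and Tople [12] study the protection given by the randomness of SGD empirically. Leemann et al. [15] and Azize and Basu [1] analyze membership inference through Gaussian asymptotics for averages of gradients or data.

Several of our tools are borrowed. Fourier decay for typical contraction ratios, and its failure at special ratios, go back to Erdős [6, 7] and Kahane [13]. So does the splitting of a self-similar measure into convolution factors; see [19, 20]. Lemma 2 uses a form of the relation between projection entropy and dimension [8]. The principle that convolution multiplies the defects of smoothness at a given scale appears in [22]. The normalization in Lemma 3 is a regularized M-estimator of scatter [14]. The proof of Theorem 1 resembles generic embedding arguments for fractal sets [11], and the last step of Theorem 3 uses sample compression [16].

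## 6 Conclusion

For isotropic quadratics and typical learning rates, we have determined the worst-case generalization error of stationary SGD up to logarithmic factors. Large ratios are harmful at the rate that the Gaussian model suggests. Small ratios are harmful for a reason that the model does not capture.

These are worst-case statements with specially constructed evaluation losses, so they do not contradict the experiments in [10]. We have not closed the logarithmic gaps, proved an upper bound for anisotropic Hessians, or exhibited an explicit regular learning rate.

# A Background

## A.1 The Erdős–Kahane Argument

We follow [19, Section 6] and keep track of the measure of the exceptional set.

*Proof of Proposition 1.* Put $\beta=1/\gamma\in[2,4)$. For $u\in[1,4]$, write $u\beta^n=K_n+\epsilon_n$ with $K_n$ an integer and $|\epsilon_n|\le1/2$. Expanding, and using $K_n\ge u\beta^n/2$, gives

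$$\Big|K_{n+2}-\frac{K_{n+1}^2}{K_n}\Big|\le C_0\max_{0\le j\le2}|\epsilon_{n+j}|,\qquad\Big|\beta-\frac{K_{n+1}}{K_n}\Big|\le C2^{-n}.$$

Given $K_n$ and $K_{n+1}$, there are thus at most $C_0+1$ choices for $K_{n+2}$. There is at most one if all three errors are below $\rho=1/(2C_0)$.

Let $E_m$ be the set of $\beta$ for which some $u$ has $|\epsilon_n|\ge\rho$ for at most $\sigma m$ indices $n\le m$. The number of sequences $(K_0,\dots,K_m)$ arising in this way is at most

$$C\sum_{i\le\sigma m}\binom{m+1}i(C_0+1)^{3\sigma m}\le C2^{m/2},$$

provided $\sigma$ is a small absolute constant. Hence $E_m$ has measure at most $C2^{-m/2}$.

Suppose $\beta\notin\bigcup_{m\ge m_0}E_m$, where $m_0\ge1$. There are three ranges of $x$.

- If $|x|=\pi u\beta^m$ with $m\ge m_0$ and $u\in[1,\beta)$, the sum in (5) is at least $\sigma m\sin^2(\pi\rho)\ge c\log(1+x^2)$.
- If $1<|x|<\pi\beta^{m_0}$, some $\gamma^n|x|$ lies in $(1/4,1]$. The sum is then at least $\sin^2(1/4)\ge(c/m_0)\log(1+x^2)$.
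- If $|x|\le1$, the first term is at least $x^2/2$.

So (5) holds with $\tau=c/m_0$ outside a set of $\gamma$ of measure $C2^{-m_0/2}$. Finally, on $(\eta_0/2,\eta_0]$ the number $q$ takes at most three values, and for each of them $|d\gamma/d\eta|\ge q/4\ge1/(8\eta_0)$. Taking $m_0$ of order $1/\tau$ proves the claim. □

## A.2 A Consequence of the Brascamp–Lieb Inequality

Ball's form of the inequality [2] is as follows. If unit vectors $e_l\in\mathbb R^d$ and weights $c_l>0$ satisfy $\sum_lc_le_le_l^\top=I$, then every integrable $F\ge0$ on $\mathbb R$ satisfies

$$\int_{\mathbb R^d}\prod_lF(\langle\xi,e_l\rangle)^{c_l}\,d\xi\le\Big(\int_{\mathbb R} F\Big)^d.$$

We also use the concavity bound

$$\log(1+sx)\ge s\log(1+x)\qquad(0\le s\le1,\ x\ge0). \tag{6}$$

**Lemma 1.** *Suppose that finitely many vectors with $|w_l|\le1$ and weights $\alpha_l\ge0$ satisfy $G=\sum_l\alpha_lw_lw_l^\top\succeq I$. Then $\Psi(\xi)=\prod_l(1+\langle\xi,w_l\rangle^2)^{-\alpha_l}$ satisfies $\Psi(\xi)\le(1+|\xi|^2)^{-1}$ and $\int\Psi\le\pi^d$.*

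*Proof.* The first claim follows from (6) with $s=\langle\xi/|\xi|,w_l\rangle^2$.

For the second, replacing $w_l$ by $G^{-1/2}w_l$ preserves $|w_l|\le1$ and multiplies the integral by $\det G^{1/2}\ge1$. So we may assume $G=I$. Discard zero terms, apply (6) with $s=|w_l|^2$, and use Ball's inequality with $e_l=w_l/|w_l|$, $c_l=\alpha_l|w_l|^2$ and $F(x)=1/(1+x^2)$. □

# B Proofs

## B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work in an eigenbasis of $A$, with eigenvalues $a_j$, and put $\lambda_j=1-\eta a_j\in[1/2,1)$. Let $x_0=0$, and let $x_1,\dots,x_M\in[-1,1]^d$ be distinct nonzero points chosen below. The distribution $\mathcal D$ gives mass $1-p$ to $x_0$ and mass $p/M$ to each other point.

**Histories.** Put $t_0=\lceil(N/b)\log(1/\varepsilon)\rceil$. For an integer $t_1\ge t_0$, put $n=bt_1$ and $s=2pn/\varepsilon$. A *history* is an array $\omega(t,r)\in\{0,\dots,M\}$ indexed by $0\le t<t_1$ and $r\in[b]$. It is *sparse* if it has at most $s$ nonzero entries. A label $m\ge1$ is *recent* in $\omega$ if it occurs in a row $t<t_0$.

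Since $s\ge n/N$, the number of sparse histories is at most

$$\sum_{i\le s}\binom niM^i\le(MN)^s(1+1/N)^n\le(eMN)^s.$$

Define

$$Y(\omega)=\sum_{t<t_1}(I-\eta A)^t\sum_rx_{\omega(t,r)},\qquad\rho_j=2k\lambda_j^{t_1}/a_j.$$

**Choice of the points.** We claim that the points can be chosen with the following property.

(∗) *If $\omega,\omega'$ are sparse and $|Y(\omega)_j-Y(\omega')_j|\le2\rho_j$ for all $j$, then every label that is recent in $\omega'$ occurs in $\omega$.*

Draw the points independently and uniformly from the cube. Fix $\omega,\omega'$ and a label $m$ that is recent in $\omega'$ and absent from $\omega$. The coefficient of $x_{m,j}$ in $Y(\omega')_j-Y(\omega)_j$ is at least $\lambda_j^{t_0}$. Given the other points, the $d$ inequalities in (∗) therefore hold with probability at most

$$\prod_j\frac{2\rho_j}{\lambda_j^{t_0}}\le e^{-\eta(t_1-t_0)\operatorname{tr}A}\prod_j\frac{4k}{a_j}.$$

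By (3), the number of triples $(\omega,\omega',m)$ is at most $M(eMN)^{2s}\le Me^{\eta t_1\operatorname{tr}A/2}$. So (∗) fails with probability at most

$$M\,e^{-\eta(t_1/2-t_0)\operatorname{tr}A}\prod_j\frac{4k}{a_j}. \tag{7}$$

This is less than 1 for large $t_1$. Fix such a $t_1$, and fix points in general position that satisfy (∗).

**The test.** Let $g(\theta,z)=1$ if $z=x_m$, where $m$ is recent in some sparse $\omega'$ with $|k\theta_j-Y(\omega')_j|\le\rho_j$ for all $j$. Otherwise let $g=0$.

Let $\omega$ be the true history, which lists the labels of the examples in the first $t_1$ terms of (1). Summing the remaining terms gives

$$|k\theta_j-Y(\omega)_j|\le\rho_j/2. \tag{8}$$

Condition on $z_1\ne0$. Each entry of $\omega$ is nonzero with probability at most $p+1/N\le2p$. By Markov's inequality, $\omega$ is sparse with probability at least $1-\varepsilon$. The index 1 is missing from the first $t_0$ rows with probability $(1-1/N)^{bt_0}\le\varepsilon$. Hence $\mathbb Eg(\theta,z_1)\ge p(1-2\varepsilon)$.

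For a fresh example, $g(\theta,z')=1$ requires $z'\neq0$. By (∗) and (8), it also requires that $\omega$ is not sparse or that $z'$ belongs to the sample. Hence $\mathbb Eg(\theta,z')\le p(\varepsilon+N/M)\le2p\varepsilon$. By (2), the error is at least $(1-4\varepsilon)p$.

**Proof of (4).** Take $\varepsilon=1/8$, and let $p$ be the right side of (3). If $p\ge1/N$, we are done. Otherwise, let $\mathcal D$ give mass $1/N$ to the first basis vector $e_1$ and the rest to 0, and let $g=\mathbf 1\{z=e_1,\ \theta\ne0\}$. Almost surely, $\theta\ne0$ exactly when the sample contains $e_1$. So (2) equals $\frac1N(1-\frac1N)^N\ge\frac1{4N}\ge p/4$.

**Precision.** For $A=I$, the quantity (7) is below 1 as soon as $t_1>2t_0+2\eta^{-1}\log(4kM)$. By the slack in (8), the argument tolerates any change of $\theta$ by at most $(1-\eta)^{t_1}$ in each coordinate. Since $(1-\eta)^{t_1}\ge e^{-2\eta t_1}$, this gives the number of bits stated in Section 3.1. □

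*Proof of Corollary 1.* For $A=I$, the iterate (1) is a convex combination of the examples, with weights independent of them. An invertible affine map of the data therefore acts in the same way on $\theta$, and transporting the test preserves (2). The $M>d$ points affinely span $\mathbb R^d$, so such a map makes the mean 0 and the covariance $I$. For the last claim, take $p=1$ and $d=\lceil8k\log(eMN)/\varepsilon\rceil$. □

## B.2 Proof of Theorem 2

Write $\theta=\sum_iw_iz_i$, where the probability vector $w$ is independent of the data. The squared coefficients of the individual draws in $\theta$ sum to $b/(k^2(1-\lambda^2))\le1/k$. Hence $\mathbb E|w|^2\le1/N+1/k\le2/n$, where $n=\min\{k,N\}$.

**Gaussian data.** Take $\mathcal D=\mathcal N(0,I)$ and $g=\mathbf 1\{\langle\theta,z\rangle>0\}$. A fresh example passes the test with probability $1/2$. Given $w$ and $z_i$, the variable $\langle\theta,z_i\rangle$ is Gaussian with mean $w_i|z_i|^2$ and variance at most $|w|^2|z_i|^2$. Also, $|z_i|\ge\sqrt d/2$ with probability at least $c$. With $\alpha=\sqrt d/|w|$, this gives

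$$\Gamma\ge\frac cN\,\mathbb E\sum_i\frac{\alpha w_i}{1+\alpha w_i}\ge\frac cN\,\mathbb E\frac1{|w|/\sqrt d+|w|^2}\ge\frac{c'}N\min\{\sqrt{dn},n\}. \tag{9}$$

The last two steps use Jensen's inequality, first with the weights $w_i$ and then for the expectation. This proves the first claim.

For $k\ge N$, (9) gives $\Gamma\ge c\min\{1,\sqrt{d/N}\}$. This proves the second claim if $d>N$, if $k<(8N)^8$, or if $N$ is below an absolute constant. We now exclude these cases.

**Data at several scales.** Put $\beta=8N$, and let $r$ be the largest integer with $\beta^{2r+4}\le k$. Then $r\ge2$ and $r\ge c\log k/\log N$. Draw $u$ uniformly from $\{\pm1\}^{d\times r}$, and let $z$ have coordinates $\sum_{l=1}^r\beta^{-l}u_{j,l}$. The point $z$ determines $u$.

The sample mean is a function of the sum $U$ of the $N$ sign arrays. Distinct values of $U$ give means at sup-distance at least $\beta^{-r}/(2N)$. Given the sample, $\theta$ is centred at the sample mean, and each coordinate has variance at most $1/k$. By Chebyshev's inequality, nearest-point decoding returns $\hat U(\theta)=U$ except with probability at most $d(4N\beta^r)^2/k\le1/N$.

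Use the test $g=\mathbf 1\{\langle\hat U(\theta),u\rangle>0\}$, and put $D=dr\ge2$. With $U$ in place of $\hat U$, a fresh example passes with probability at most $1/2$. A training example passes with probability

$$\Pr(V>-D)=\tfrac12+\tfrac12\Pr(|V|<D),$$

where $V$ is a sum of $D(N-1)$ independent signs. The usual estimate of central binomial probabilities gives $\Pr(|V|<D)\ge c\min\{1,\sqrt{D/N}\}$. Decoding errors cost at most $2/N$, which is absorbed because $N$ is large. □

## B.3 Proof of Theorem 3

Fix the sample, and put $K=bq\in[k/2,2k]$ and $\tau_0=\tau/2048$. Grouping the times in (1) by their residue modulo $q$ gives

$$k\theta=\sum_{a=1}^K\kappa_a\sum_{n\ge0}\gamma^nz_{I(a,n)},\qquad\kappa_a\in(1/4,1], \tag{10}$$

with i.i.d. uniform indices $I(a,n)$. For $B\subset[K]$, let $X_B$ be the part of this sum with $a\in B$, and let $\mu_B$ be its law. Put $\mu=\mu_{[K]}$.

For a pair $(i,j)$, a prime denotes the same object after $z_i$ is replaced by $z_j$, and

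$$\Delta_s\nu=\nu(\cdot-sv_{ij})-\nu.$$

The dependence of $\mu'$ and $\Delta_s$ on the pair is left implicit.

The first lemma says that shifts of a particular size are hard to detect. It holds for every learning rate.

**Lemma 2.** *For every nonempty $B\subset[K]$ there is $\kappa\in(1/4,1]$ with $\operatorname{avg}_{i,j}\|\Delta_\kappa\mu_B\|^2\le12d/|B|$.*

*Proof.* Write $X_B=V+\gamma\tilde X$, where $V$ collects the terms with $n=0$ and $\tilde X\sim\mu_B$ is independent of their indices. Let $G\sim\mathcal N(0,\sigma^2I)$ be independent, and let $\operatorname{Ent}$ denote differential entropy. Adding independent noise does not decrease entropy. So the mutual information between $X_B+G$ and $(I(a,0))_{a\in B}$ is

$$\operatorname{Ent}(X_B+G)-\operatorname{Ent}(\gamma\tilde X+G)\le\operatorname{Ent}(X_B+G)-\operatorname{Ent}(\gamma\tilde X+\gamma G)=d\log(1/\gamma).$$

By lower semicontinuity as $\sigma\to0$, the same bound holds without $G$. The indices are independent, so one of them, say $I(a,0)$, has mutual information at most $d\log4/|B|$ with $X_B$.

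Let $\nu_i$ be the law of $X_B$ given $I(a,0)=i$. Pinsker's inequality gives $\operatorname{avg}_i\|\nu_i-\mu_B\|^2\le2d\log4/|B|$. Hence $\operatorname{avg}_{i,j}\|\nu_i-\nu_j\|^2\le12d/|B|$.

Finally, $\nu_i$ is the translate by $\kappa_az_i$ of one fixed measure $\rho$, and $\mu_B$ is a mixture of translates of $\rho$. Therefore $\|\Delta_{\kappa_a}\mu_B\|\le\|\Delta_{\kappa_a}\rho\|=\|\nu_i-\nu_j\|$. □

The second lemma handles all sufficiently small shifts, uniformly over samples.

**Lemma 3.** *Suppose that $\eta$ is $\tau$-regular, $d\le k$ and $K\le2N/\tau_0$. For all but a fraction $C_\tau d/k$ of the pairs $(i,j)$, both $\nu=\mu$ and $\nu=\mu'$ satisfy*

$$\|\Delta_s\nu\|\le(2k)^d|s|+C_\tau/k\quad\text{for all }s\in\mathbb R. \tag{11}$$

*Proof.* **Normalization.** Put $L=2K/N+2/\tau_0\le6/\tau_0$, and fix $\sigma>0$. On positive definite matrices, the function

$$H\mapsto K\operatorname{avg}_{i,j}\log(1+v_{ij}^\top Hv_{ij})+\sigma^2\operatorname{tr}H-L\log\det H$$

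tends to infinity when an eigenvalue tends to 0 or $\infty$. Let $H$ be a minimizer, and put $u_{ij}=H^{1/2}v_{ij}$ and $w_{ij}=u_{ij}/\sqrt{1+|u_{ij}|^2}$. The first-order condition reads

$$K\operatorname{avg}_{i,j}w_{ij}w_{ij}^\top+\sigma^2H=L\,I. \tag{12}$$

Taking traces shows that $|u_{ij}|\le1$ for all but a fraction $2Ld/K$ of the pairs. Fix a pair with $|u_{ij}|\le1$.

**Truncation.** Generate each index $I(a,n)$ by drawing a uniform ordered pair $(h,h')$ and letting a fair sign choose between $h$ and $h'$. Call the position $(a,n)$ *free* if $h,h'\ne i$ and $\gamma^n|u_{hh'}|\le1$. Condition on all the pairs, and on the signs at positions that are not free.

Let $G$ be an independent standard Gaussian vector. For either of the two samples, $H^{1/2}(k\theta+\sigma G)$ is then a constant plus

$$Y=\sum_{(a,n)\text{ free}}\pm\tfrac12\kappa_a\gamma^nu_{hh'}+\sigma H^{1/2}G.$$

Let $\tilde u_{hh'}$ be the first vector in the sequence $(\gamma^nu_{hh'})_{n\ge0}$ with norm at most 1. It is parallel to $w_{hh'}$, and

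$$|w_{hh'}|/4\le|\tilde u_{hh'}|\le\sqrt2\,|w_{hh'}|.$$

Averaging over the conditioning and using (12), we get

$$\mathbb E|Y|^2\le\tfrac K3\operatorname{avg}_{h,h'}|\tilde u_{hh'}|^2+\sigma^2\operatorname{tr}H\le Ld.$$

**Fourier decay.** Let $\phi$ be the conditional characteristic function of $Y$. It is a Gaussian factor times a product of cosines. By (5) and (6),

$$\sum_{n\ge0}\sin^2\big(\tfrac12\kappa_a\gamma^n\langle\xi,\tilde u_{hh'}\rangle\big)\ge\frac\tau{1024}\log\big(1+\langle\xi,w_{hh'}\rangle^2\big).$$

The pairs at different positions are independent, and $|\cos x|\le1-\frac12\sin^2x$. Therefore

$$\mathbb E|\phi(\xi)|\le\exp\Big(-\frac{\sigma^2}2\xi^\top H\xi-\frac{\tau_0K}{N^2}\sum_{h,h'\ne i}\log\big(1+\langle\xi,w_{hh'}\rangle^2\big)\Big). \tag{13}$$

Expand $\xi^\top H\xi$ in an eigenbasis of $H$ and use $x^2/2\ge\tau_0\log(1+x^2)$. The right side of (13) is then at most $\Psi(\xi)^2$, where $\Psi$ has the form in Lemma 1 with matrix

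$$\frac{\tau_0}2\Big(\sigma^2H+\frac K{N^2}\sum_{h,h'\ne i}w_{hh'}w_{hh'}^\top\Big)\succeq\frac{\tau_0}2\Big(L-\frac{2K}N\Big)I=I.$$

Lemma 1 gives $\mathbb E\int|\xi||\phi(\xi)|\,d\xi\le\pi^d$. By Fourier inversion, the conditional density of $Y$ has a Lipschitz constant with mean at most $2^{-d}$.

**Small shifts.** Let $|s|\le1$, and shift this density by $su_{ij}$. On the cube $[-k-1,k+1]^d$, the mean $L^1$ change is at most $(k+1)^d|s|$. Off the cube, it is at most $2\Pr(|Y|>k)\le2L/k$. By convexity of the norm, (11) holds for $\nu*\mathcal N(0,\sigma^2I)$. For $|s|>1$ it is trivial.

The set of retained pairs depends on $\sigma$, but it has finitely many possible values. Let $\sigma\to0$ along a sequence on which it is constant. Lower semicontinuity of the norm under weak convergence gives (11). □

These two lemmas combine into a stability bound for every sample.

**Lemma 4.** *If $\eta$ is $\tau$-regular and $K\le2N/\tau_0$, then*

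$$\operatorname{avg}_{i,j}\|\mu-\mu'\|\le C_\tau\Big(\frac{d\log k}k+\frac{\sqrt{dk}}N\Big).$$

*Proof.* Put $m=\lceil C_1\log k\rceil$, where $C_1\ge3$ depends only on $\tau$ and is chosen below. We may assume $d\le k$ and $m\le K$, since otherwise the claim is trivial. Split $[K]$ into blocks $B_1,\dots,B_m$ with sizes between $K/(2m)$ and $2K/m$. Write $\mu_l=\mu_{B_l}$ and $E_l=\mu_l-\mu_l'$, so that $\mu=\mu_1*\dots*\mu_m$.

**Frequency bands.** Fix $(i,j)$. For $\varphi\in C_c^\infty(\mathbb R)$, write $\varphi(\xi)=\int\check\varphi(s)e^{\mathrm i\xi s}ds$ and define

$$M_\varphi\nu=\int\check\varphi(s)\,\nu(\cdot-sv_{ij})\,ds.$$

This is a convolution operator with norm at most $\|\check\varphi\|_1$, and that bound is unchanged by dilating $\varphi$. Composing such operators multiplies their symbols, and applying $\Delta_s$ multiplies the symbol by $e^{\mathrm is\xi}-1$. Integrating the derivative in $s$ gives $\|\Delta_sM_\varphi\nu\|\le|s|\,\|M_{\xi\varphi}\nu\|$.

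Fix smooth functions $\chi$ and $\psi$ such that:

- $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$;
- $\psi=1$ on $\{1/4\le|\xi|\le2\}$, and $\psi=0$ outside $\{1/8\le|\xi|\le3\}$.

Let $U_n$ and $V_n$ be the operators with symbols $\chi(\gamma^n\xi)$ and $\psi(\gamma^n\xi)$. For $\kappa\in[1/4,1]$, the functions $\psi/(e^{\mathrm i\kappa\xi}-1)$ and $\xi\chi/(e^{\mathrm i\kappa\xi}-1)$ are smooth and compactly supported, uniformly in $\kappa$. Also $\xi\chi(\xi)=\xi\chi(\xi/2)\cdot\chi(\xi)$. Hence every finite signed measure $\nu$ satisfies

$$\begin{gathered}\|V_0\nu\|\le C\|\Delta_\kappa\nu\|,\qquad\|\Delta_sV_0\nu\|\le C|s|\,\|\nu\|,\\ \|\Delta_sU_0\nu\|\le C|s|\min\{\|U_0\nu\|,\|\Delta_\kappa\nu\|\}.\end{gathered} \tag{14}$$

Using the same indices for both samples gives $X_{B_l}=X'_{B_l}+W_lv_{ij}$, where $W_l\ge0$ and $\mathbb EW_l\le4K/(mN)$. It follows that $\|\nu*E_l\|\le\mathbb E\|\Delta_{W_l}\nu\|$. By (14), with $\epsilon=CK/(mN)$,

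$$\|V_0E_l\|\le\epsilon,\qquad\|U_0(\nu*E_l)\|\le\epsilon\min\{\|U_0\nu\|,\|\Delta_\kappa\nu\|\}. \tag{15}$$

Since $K/N\le2/\tau_0$, we can choose $C_1$ so that $\epsilon\le1/30$.

**Low frequencies.** Expand $\mu'=(\mu_1-E_1)*\dots*(\mu_m-E_m)$ to get

$$\mu'-\mu=\sum_{\emptyset\ne J\subset[m]}(-1)^{|J|}\mu_{B(J)}*E_J.$$

Here $B(J)=\bigcup_{l\notin J}B_l$, and $E_J$ is the convolution of the $E_l$ with $l\in J$.

If $|J|\le m/2$, then $|B(J)|\ge K/4$. Take $\kappa$ from Lemma 2 for the set $B(J)$. Repeated use of (15) gives $\|U_0(\mu_{B(J)}*E_J)\|\le\epsilon^{|J|}\|\Delta_\kappa\mu_{B(J)}\|$, whose average over pairs is at most $\epsilon^{|J|}\sqrt{48d/K}$. If $|J|>m/2$, then (15) bounds the same norm by $C\epsilon^{|J|}$. Since $m\epsilon=CK/N\le C_\tau$,

$$\operatorname{avg}_{i,j}\|U_0(\mu-\mu')\|\le(e^{m\epsilon}-1)\sqrt{\frac{48d}K}+C2^m\epsilon^{m/2}\le C_\tau\frac{\sqrt{dk}}N+Ce^{-m}. \tag{16}$$

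**Middle frequencies.** By Lemma 2 and (14), $\operatorname{avg}_{i,j}\|V_0\mu_l\|^2\le Cdm/K$ for each $l$. By the Cauchy–Schwarz and Markov inequalities, all but a fraction $Cdm/K$ of the pairs satisfy $\frac1m\sum_l\|V_0\mu_l\|\le\frac14$. For these pairs, (15) and the inequality of arithmetic and geometric means give

$$\prod_l\|V_0\mu_l\|\le e^{-m},\qquad\prod_l\|V_0\mu_l'\|\le\Big(\frac14+\epsilon\Big)^m\le e^{-m}.$$

By (10), $\mu_l$ is the convolution of a probability measure with the image of $\mu_l$ under $x\mapsto\gamma^nx$. Hence $\|V_n\mu_l\|\le\|V_0\mu_l\|$ for all $n\ge0$, and likewise for $\mu_l'$.

The symbol of $V_n$ equals 1 on the support of the symbol of $U_n-U_{n-1}$. So $U_n-U_{n-1}=(U_n-U_{n-1})V_n^m$. Applying one copy of $V_n$ to each convolution factor yields

$$\|(U_n-U_{n-1})\nu\|\le Ce^{-m}\qquad(n\ge1,\ \nu\in\{\mu,\mu'\}). \tag{17}$$

**High frequencies.** Let $T=\lceil(d+1)\log_2(2k)\rceil$. For the pairs retained in Lemma 3 and $\nu\in\{\mu,\mu'\}$, the identity $\int\check\chi=1$ gives

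$$\|\nu-U_T\nu\|\le\int|\check\chi(s)|\,\|\Delta_{\gamma^Ts}\nu\|\,ds\le C_\tau/k. \tag{18}$$

We have $Te^{-m}\le C/k$, because $d\le k$ and $C_1\ge3$. Sum (17) over $1\le n\le T$ and add (18). Outside a fraction $C_\tau d\log k/k$ of the pairs, this gives

$$\|\mu-\mu'\|\le\|U_0(\mu-\mu')\|+C_\tau/k.$$

For the remaining pairs, $\|\mu-\mu'\|\le2$. Averaging and applying (16) completes the proof. □

*Proof of Theorem 3.* **The case $K\le2N/\tau_0$.** Let $Z'$ be the sample with $z_1$ replaced by $z_2$. An iterate drawn from $Q_{Z'}$ is independent of $z_1$, so (2) vanishes for it. Therefore $\Gamma\le\sup_{\mathcal D}\mathbb E\|Q_Z-Q_{Z'}\|$.

By exchangeability, this expectation is $\frac N{N-1}$ times the expectation of the average in Lemma 4. This proves the first bound, since $k\le N$ implies $K\le2N$. If $k\ge N$, then $k\le4N/\tau_0$ in the present case, and Lemma 4 together with $\Gamma\le1$ gives the second bound.

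**The case $K>2N/\tau_0$.** Here $k\ge N$, and we may assume $d\le N$. For a tuple $J=(j_0,\dots,j_r)$ of at most $d+1$ distinct indices, let $P_J$ be the law of

$$z_{j_0}+\sum_{l=1}^r\zeta_l(z_{j_l}-z_{j_0}),$$

with independent $\zeta_l$ uniform on $[-1,1]$. We claim that, as measures,

$$Q_Z\le k^d\sum_JP_J. \tag{19}$$

Let $r$ be the dimension of the affine hull of the sample. The case $r=0$ is immediate. Otherwise, choose affine coordinates on the hull in which the empirical covariance is $I/(4N)$. Then $|v_{ij}|\le1$ and $\operatorname{avg}_{i,j}v_{ij}v_{ij}^\top=I/(2N)$. By the representation through pairs and signs, (5) and (6), the characteristic function of $k\theta$ has modulus at most

$$\prod_{a,n}\operatorname{avg}_{i,j}\big|\cos\big(\tfrac12\kappa_a\gamma^n\langle\xi,v_{ij}\rangle\big)\big|\le\exp\Big(-\tau_0K\operatorname{avg}_{i,j}\log\big(1+\langle\xi,v_{ij}\rangle^2\big)\Big).$$

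Since $\tau_0K\ge2N$, Lemma 1 and Fourier inversion show that $\theta$ has density at most $(k/2)^r$.

Let $J$ index an $r$-simplex of maximal volume in the sample. By Cramer's rule, the support of $P_J$ contains the sample, and hence the support of $Q_Z$. By Hadamard's inequality, it has volume at most $2^r$. So $Q_Z\le k^rP_J$, which proves (19).

For fixed $J$, a draw from $P_J$ is independent of the examples outside $J$. By Hoeffding's inequality, it satisfies $\mathcal R-\hat{\mathcal R}>t+(d+1)/N$ with probability at most $e^{-2Nt^2}$. There are at most $2N^{d+1}$ tuples. By (19), for $\theta\sim Q_Z$,

$$\Pr\Big(\mathcal R(\theta)-\hat{\mathcal R}(\theta)>t+\frac{d+1}N\Big)\le2N^{d+1}k^de^{-2Nt^2}.$$

Integrating this tail bound gives $\Gamma\le C\sqrt{d\log k/N}$. □

## B.4 Proof of Theorem 4

It suffices to treat $d=1$, since other coordinates can be set to 0. We use integer data and write $\mathrm e(x)=e^{2\pi\mathrm ix}$.

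For $\eta=1/2$, equation (1) reads $b\theta=\sum_{t\ge1}2^{-t}B_t$, with i.i.d. integer batch sums $B_t$. Modulo 1, doubling $b\theta$ shifts this sequence. By the ergodic theorem, almost surely

$$\lim_{n\to\infty}\Big|\frac1n\sum_{j<n}\mathrm e(2^jb\theta)\Big|^{1/b}=F(Z),\qquad F(Z)=\prod_{t\ge1}\Big|\frac1N\sum_i\mathrm e(2^{-t}z_i)\Big|.$$

Thus one iterate determines $F(Z)$. We choose the data so that $F(Z)$ determines the sample.

Fix a large $M$. Partition $\{0,\dots,n_0-1\}$, where $n_0=2^{M+1}-2$, into sets $J_1,\dots,J_M$ with $|J_m|=2^m$. For an integer $R\ge1$, let $\mathcal D$ be uniform on the points $x_m=\sum_{j\in J_m}2^{Rj}$. If $t=Rj+s$ with $0\le j<n_0$ and $1\le s\le R$, then

$$2^{-t}x_m\equiv2^{-s}\,\mathbf 1\{j\in J_m\}+O(2^{-R-s})\pmod1.$$

Also $\sum_{t>Rn_0}2^{-t}x_m=O(2^{-R})$.

Suppose the sample consists of $N$ distinct points, with label set $V\subset[M]$. For factors in $[0,1]$, the difference of two products is at most the sum of the differences of the factors. Hence, as $R\to\infty$,

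$$F(Z)\to\varrho^{\sum_{m\in V}2^m},\qquad\varrho=\prod_{s\ge1}\Big|1-\frac1N+\frac{\mathrm e(2^{-s})}N\Big|.$$

Each factor of $\varrho$ lies in $[1-2/N,1]$, the first equals $1-2/N$, and their distances from 1 are summable. As $N\ge3$, we get $0<\varrho<1$. The limits for different sets $V$ are therefore distinct. There are finitely many such sets, so for large $R$ the value $F(Z)$ determines $V$.

Let $g(\theta,x_m)=1$ if the limit computed from $\theta$ exists and equals the value of $F$ for an $N$-element label set containing $m$. Otherwise let $g=0$. The sample has distinct points with probability at least $1-N^2/M$, and a fresh example passes with probability at most $N/M$. So (2) is at least $1-(N^2+N)/M$. Letting $M\to\infty$ gives $\Gamma=1$. □

## B.5 Proof of Corollary 2

Theorem 1 gives $\Gamma\ge c\min\{1,d/k\}/\log N$, which settles the lower bound when $d\ge k$. Otherwise, combine it with Theorem 2. Use $\log(1+k/N)\le k/N$ when $k\le N$, and $\log(1+k/N)\le\log k$ when $k\ge N$.

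The upper bound follows from Theorem 3 and $\Gamma\le1$. For $k\le N$, use $\log k\le\log N$ and $k/N\le2\log(1+k/N)$. For $k\ge N$, use $\log k\le3\log N\cdot\log(1+k/N)$.

Finally, let $d\le N$, so that $d\le k_*\le N$. The first term in $\Phi$ decreases with $k$ and the second increases. Both have order $(d/N)^{2/3}$ on $[k_*,2k_*]$, and the stated batch size puts $k$ in this interval. □
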